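\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Bel}{Bel}
\DeclareMathOperator{\Pl}{Pl}
\DeclareMathOperator{\lin}{lin}

\begin{document}

\title{Eliciting a belief function for robust optimization:\\ below the square-root exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, robust optimization with an unknown belief function on $K$ scenarios is considered. The belief function may have exponentially many focal sets, and it can be accessed only by asking for the exact beliefs of chosen events. Approximate inclusion--exclusion shows that $\exp(\tilde O(\sqrt K))$ such queries suffice for any fixed accuracy. It is proved that $\exp(\tilde O(K^{1/4}))$ adaptively chosen queries suffice. They yield one mass function with $O(K^2)$ focal sets that preserves the generalized Hurwicz criterion, up to any fixed relative error, for all nonnegative costs and all pessimism-optimism degrees bounded away from zero. In particular, every coverage function can be approximated everywhere within any fixed factor greater than one from this number of value queries. Adaptivity is shown to be necessary, as a questionnaire fixed in advance needs $\exp(\Omega(\sqrt K))$ queries even for a shortest path problem. The bounds concern the number of queries and not the running time.
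\end{abstract}
\noindent \textbf{Keywords}: robust optimization, Hurwicz criterion, belief function, elicitation, coverage function, approximate inclusion--exclusion

\section{Introduction}

Consider an optimization problem with a set $\mathbb{X}$ of feasible solutions and a nonnegative cost $f(\pmb{x},\pmb{c})$, where the vector $\pmb{c}$ is one of the scenarios $\pmb{c}_1,\dots,\pmb{c}_K$. Goerigk, Guillaume, Kasperski and Zieli\'nski~\cite{GGKZ23} describe the knowledge about the scenarios by a mass function $m$ on the subsets of $[K]=\{1,\dots,K\}$. They study the \emph{robust optimization problem with belief functions}
\begin{equation}
\label{robf}
(\text{ROBF})\qquad
\min_{\pmb{x}\in\mathbb{X}}\; {\rm H}_{\alpha}(\pmb{x})=\sum_{F\subseteq [K]} m(F)\Big(\alpha\max_{k\in F}f(\pmb{x},\pmb{c}_k)+(1-\alpha)\min_{k\in F}f(\pmb{x},\pmb{c}_k)\Big),
\end{equation}
where $\alpha\in[0,1]$ is the pessimism-optimism degree and ${\rm H}_\alpha$ is the generalized Hurwicz criterion.

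The first difficulty pointed out in~\cite{GGKZ23} arises before any optimization takes place: a mass function has $2^K-1$ entries. The solution methods developed there are therefore meant for mass functions that have few focal sets or follow a simple rule. In this paper, we ask how many numbers a decision maker really has to supply when no such structure is present. We allow questions of the basic kind, namely ``what is your belief in the event $A$?''. We wish to obtain from the answers a short mass function that can replace $m$ in every instance of~(\ref{robf}).

Let us recall what is known. A plausibility function is a normalized coverage function, so the literature on value oracles applies. A mass function with $\ell$ focal sets can be recovered exactly from $O(K\ell)$ queries~\cite{CH12}, but $\ell$ may be exponential. Every coverage function has a $(1+\varepsilon)$-approximation of polynomial size~\cite{BDF12}. Its construction starts from the focal sets, and so do the reduction methods used in evidence theory (see, e.g.,~\cite{A26}). Polynomially many queries give an approximation of all values within a factor $\tilde O(\sqrt K)$~\cite{CD14,GHIM09}, where $\tilde O$ hides polylogarithmic factors. They also give an accurate approximation on most events under the uniform distribution~\cite{FK14}, but an optimal solution may depend on the exceptional events. For an accurate approximation of \emph{all} values, the best published bound we know of is $\exp(\tilde O(\sqrt K))$. It follows from the approximate inclusion--exclusion of Linial and Nisan~\cite{LN90} (see also~\cite{KLS96}), and its queries are fixed in advance.

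We reduce this bound to $\exp(\tilde O(K^{1/4}))$ for every fixed accuracy (Theorem~\ref{thmmain}). No assumption on the mass function is needed. The result preserves both the upper and the lower expectation, up to a small fraction of the upper one, so it serves all problems~(\ref{robf}) with $\alpha$ bounded away from zero. We also show that the improvement is possible only because later questions depend on earlier answers. Without this, $\exp(\Omega(\sqrt K))$ queries are required (Theorem~\ref{thmfixed}). We assume exact answers and do not bound the computation between the queries. We do not know whether the exponent $1/4$ is optimal.

Two results from other models are close to ours. Diakonikolas, Kane and Ren~\cite{DKR25} learn disjunctions agnostically with $\exp(\tilde O(K^{1/3}))$ statistical queries, and within the same time. By a reduction from~\cite{GHRU11}, such a learner gives additive estimates of all plausibilities, provided that one may ask for the mean of an arbitrary bounded function of the focal set. Bottesch, Gavinsky and Klauck~\cite{BGK15} obtain the exponent $1/4$ for the quantum communication complexity of set disjointness under product distributions. There, each party may compute freely with its own set. In our setting the focal set is seen only through belief queries, and the answers must also certify the error for each event. We use neither of these results, and the techniques that we do borrow are credited where they appear.

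This paper is organized as follows. Section~\ref{secbel} introduces the query model. Section~\ref{secrob} states the main theorem and its consequence for ROBF. The lower bounds are given in Section~\ref{seclow}. Section~\ref{secbr} contains the central construction, which brackets the indicators of many events at once. In Section~\ref{secel} we turn it into an elicitation procedure, and we show that polynomially many queries suffice when all focal sets have the same size.

\section{Belief functions and queries}
\label{secbel}

We assume $K\geq 2$ throughout and refer to~\cite{D19,S76} for background. A \emph{mass function} $m$ is a probability distribution on the nonempty subsets of $[K]$, and the sets of positive mass are its \emph{focal sets}. The \emph{belief} and the \emph{plausibility} of an event $A\subseteq[K]$ are
$$\Bel(A)=\sum_{F\subseteq A}m(F),\qquad \Pl(A)=\sum_{F\cap A\neq\emptyset}m(F)=1-\Bel([K]\setminus A).$$
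A \emph{belief query} names an event $A$ and receives the exact value $\Bel(A)$. Equivalently, one may ask for plausibilities. An \emph{adaptive} procedure asks its queries in rounds, choosing each round after seeing the previous answers. A \emph{nonadaptive} procedure has a single round.

For $S,F\subseteq[K]$, let $h_S(F)=1$ if $F\cap S\neq\emptyset$ and $h_S(F)=0$ otherwise. Thus $\Pl(S)$ is the mean of $h_S$ under $m$. For a family $\mathcal{Q}$ of subsets of $[K]$, let $\lin(\mathcal{Q})$ be the linear space spanned by the constant function and the functions $h_S$, $S\in\mathcal{Q}$. The plausibilities of the members of $\mathcal{Q}$ determine the mean of every function in $\lin(\mathcal{Q})$. The identity $(1-h_S)(1-h_{S'})=1-h_{S\cup S'}$ gives the following fact.

\begin{prop}
\label{proplin}
Every polynomial of degree at most $d$ in the functions $h_S$, $S\in\mathcal{S}$, belongs to $\lin(\mathcal{Q})$, where $\mathcal{Q}$ consists of the unions of at most $d$ members of $\mathcal{S}$. Moreover, $|\mathcal{Q}|\leq(|\mathcal{S}|+1)^d$.
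\end{prop}

For $B\subseteq[K]$ and $j\in[K]\cup\{\infty\}$, we write $B_{<j}=\{k\in B:k<j\}$ and call this set a \emph{prefix} of $B$.

\section{The ROBF problem with an unknown belief function}
\label{secrob}

We call a mass function $\hat m$ an \emph{$\varepsilon$-approximation} of $m$ if, for all $A\subseteq[K]$,
\begin{equation}
\label{defappr}
|\widehat{\Pl}(A)-\Pl(A)|\leq\varepsilon\Pl(A)\qquad\text{and}\qquad|\widehat{\Bel}(A)-\Bel(A)|\leq\varepsilon\Pl(A).
\end{equation}
The following theorem is our main result. It is proved in Section~\ref{secel}.

\begin{thm}
\label{thmmain}
For every $\varepsilon\in(0,1)$ there is a deterministic adaptive procedure which, for any mass function $m$ on $[K]$, asks at most
\begin{equation}
\label{bound}
\exp\Big(O\big(K^{1/4}\,\varepsilon^{-3}\log^4(K/\varepsilon)\big)\Big)
\end{equation}
belief queries in at most $K+1$ rounds, and returns an $\varepsilon$-approximation of $m$ with $O(K^2/\varepsilon^2)$ focal sets.
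\end{thm}

Every nonzero coverage function is a multiple of a plausibility function. Hence~(\ref{bound}) also bounds the number of value queries needed to approximate a coverage function on all sets with relative error $\varepsilon$. For robust optimization we obtain the following consequence.

\begin{cor}
\label{corrobf}
Fix $\varepsilon,\alpha_0\in(0,1]$. With $\exp(O(K^{1/4}\log^4K))$ adaptive belief queries one can find a mass function $\hat m$ with $O(K^2)$ focal sets and the following property. For every $\mathbb{X}$, every nonnegative $f$, every $\alpha\in[\alpha_0,1]$ and every $\gamma\geq1$, a $\gamma$-approximate solution to~(\ref{robf}) for $\hat m$ is a $(1+\varepsilon)\gamma$-approximate solution for $m$.
\end{cor}
\begin{proof}
Let $\hat m$ be an $(\alpha_0\varepsilon/3)$-approximation of $m$. For $\pmb{x}\in\mathbb{X}$, put $A_t=\{k:f(\pmb{x},\pmb{c}_k)>t\}$. The largest cost in $F$ exceeds $t$ if and only if $F\cap A_t\neq\emptyset$, and the smallest one does if and only if $F\subseteq A_t$. Therefore
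$${\rm H}_\alpha(\pmb{x})=\int_0^\infty\big(\alpha\Pl(A_t)+(1-\alpha)\Bel(A_t)\big)\,dt.$$
By~(\ref{defappr}),
$$|\hat{\rm H}_\alpha(\pmb{x})-{\rm H}_\alpha(\pmb{x})|\leq\frac{\alpha_0\varepsilon}{3}\int_0^\infty\Pl(A_t)\,dt\leq\frac{\varepsilon}{3}{\rm H}_\alpha(\pmb{x}).$$
It remains to note that $(1+\varepsilon/3)/(1-\varepsilon/3)\leq1+\varepsilon$.
\end{proof}

The elicitation is thus carried out once, before the optimization problem is known. For $\hat m$, the mixed integer formulation from~\cite{GGKZ23} adds only polynomially many variables and constraints to the description of $\mathbb{X}$.

\section{Lower bounds on the number of queries}
\label{seclow}

In this section we show that neither adaptivity nor the assumption $\alpha_0>0$ can be dropped from Corollary~\ref{corrobf}. We need a form of the lower bound of Linial and Nisan~\cite{LN90}. Its proof is given in Appendix~\ref{app:a}.

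\begin{lem}
\label{lemln}
Let $\rho\geq1$, and let $r\geq1$ and $d\geq0$ be integers with $d^2<r/(\rho+1)$. There are random subsets $G,G'$ of $[r]$ such that $\Pr(G\neq\emptyset)=1$, $\Pr(G'\neq\emptyset)<1/\rho$, and $\Pr(G\cap S=\emptyset)=\Pr(G'\cap S=\emptyset)$ whenever $|S|\leq d$.
\end{lem}

\begin{thm}
\label{thmfixed}
Let $K$ be divisible by $4$, $\alpha\in(0,1]$ and $\rho\geq1$. There is a shortest path instance of~(\ref{robf}), with $K$ arcs and $K$ scenarios, for which the following holds. Any nonadaptive, possibly randomized, procedure that for every mass function returns a $\rho$-approximate solution with probability at least $2/3$ asks at least $\frac16\, 2^{\sqrt{K/(4\rho+4)}}$ belief queries.
\end{thm}
\begin{proof}
Let $r=K/4$, and let $d$ be the largest integer with $d^2<r/(\rho+1)$. The source and the sink are joined by two parallel branches, each being a series of $r$ pairs of parallel arcs. Under scenario $k$, arc $k$ costs~$1$ and all other arcs cost~$0$. The criterion value of a path with arc set $A$ is then $\alpha\Pl(A)+(1-\alpha)\Bel(A)$.

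We choose the mass function at random. Pick a uniformly random path in each branch, independently, and denote their arc sets by $R_1$ and $R_2$. A fair coin declares one of them \emph{good}. Place the random set $G'$ of Lemma~\ref{lemln} on the good path and, independently, $G$ on the other one. Given $R_1$, $R_2$ and the coin, let $m$ be the distribution of
$$F=\big([K]\setminus(R_1\cup R_2)\big)\cup G\cup G'.$$
Each focal set meets both branches, so all paths have belief $0$. The good path has plausibility less than $1/\rho$, and all other paths have plausibility $1$. Hence the good path is the only $\rho$-approximate solution.

If $S\not\subseteq R_1\cup R_2$, then $\Pl(S)=1$. If $S\subseteq R_1\cup R_2$ and $|S|\leq d$, then $\Pl(S)$ does not depend on the coin, by Lemma~\ref{lemln}. A fixed set $S$ with $|S|>d$ lies in $R_1\cup R_2$ with probability at most $2^{-d-1}$. A procedure with $q$ nonadaptive queries therefore finds the good path with probability at most $1/2+q2^{-d-1}$. This gives $q\geq2^{d+1}/6$, and $d+1\geq\sqrt{r/(\rho+1)}$.
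\end{proof}

\begin{prop}
\label{propzero}
Let $\alpha=0$. There is an instance of~(\ref{robf}) for which no deterministic adaptive procedure with at most $\binom{K}{\lfloor K/2\rfloor}-3$ belief queries has a finite approximation ratio.
\end{prop}
\begin{proof}
Let the solutions be the sets of $\lfloor K/2\rfloor$ out of $K$ items, where under scenario $k$ item $k$ costs~$1$ and the others cost~$0$. If all focal sets have size $\lfloor K/2\rfloor$, then the value of a solution $A$ is $\Bel(A)=m(A)$. Answer the queries according to the uniform mass function on these sets, and let $A$ be the output. The answers, the total mass and the value $m(A)$ give fewer linear equations than there are masses. We can thus move along a line of solutions until some mass first becomes zero. For the resulting mass function the procedure still returns $A$, which has a positive value, while the optimum is~$0$.
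\end{proof}

\section{Bracketing many events at once}
\label{secbr}

Suppose that $g^-\leq h_R\leq g^+$ for some $g^-,g^+\in\lin(\mathcal{Q})$. Then the queries in $\mathcal{Q}$ provide an interval that is certain to contain $\Pl(R)$. The next theorem shows that one small family $\mathcal{Q}$ makes this interval short for most events $R$ from any given collection, whatever the mass function is.

\begin{thm}
\label{thmbr}
Let $\mathcal{R}$ be a nonempty family of subsets of $[K]$ and let $\varepsilon\in(0,1)$. There are a family $\mathcal{Q}$ of size at most~(\ref{bound}) and functions $g_R^-,g_R^+\in\lin(\mathcal{Q})$, $R\in\mathcal{R}$, such that for every $F\subseteq[K]$
$$g_R^-(F)\leq h_R(F)\leq g_R^+(F)\quad\text{for all }R\in\mathcal{R},\qquad \frac{1}{|\mathcal{R}|}\sum_{R\in\mathcal{R}}\big(g_R^+(F)-g_R^-(F)\big)\leq\varepsilon.$$
\end{thm}

Let us outline the idea. Approximate inclusion--exclusion expresses $h_R$ through single scenarios by a polynomial of degree about $\sqrt{|R|}$. We will also use large auxiliary events, sampled from $\mathcal{R}$ itself. If $F$ misses such an event, then many scenarios are excluded at once. This lets us replace $|R|$ by a smaller quantity $W$, the value of a regularized least squares problem. A first sampling step reduces $|R|$ to about $K^{3/4}$. A conditioning step then makes $W$ smaller than $|R|$ by another factor of about $K^{1/4}$. The resulting degree is $\sqrt W\approx K^{1/4}$.

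\subsection{A test with auxiliary events}

A \emph{test} for $R\subseteq[K]$ consists of events $S_1,\dots,S_N\subseteq[K]$ and vectors $\pmb{\varphi}_k\in\mathbb{R}^N$, $k\in R$, such that $\|\pmb{\varphi}_k\|\leq1$, and $\varphi_{ki}=0$ whenever $k\notin S_i$. All norms are Euclidean. The \emph{variables} of the test are the functions $h_{S_i}$, $i\in[N]$, and $h_{\{k\}}$, $k\in R$. Its \emph{weight} at $F$ is
\begin{equation}
\label{weight}
W(F)=\min\Big\{\|\pmb{y}\|^2+\sum_{k\in R}\big(1-\pmb{\varphi}_k^T\pmb{y}\big)^2:\ \pmb{y}\in\mathbb{R}^N,\ y_i=0\text{ whenever }F\cap S_i\neq\emptyset\Big\}.
\end{equation}
A test is a span program and $W(F)$ is the size of a negative witness. The following lemma is thus an instance of the known conversion of span programs into quantum algorithms~\cite{R11} and of those into polynomials~\cite{BBC01}. We give a direct proof.

\begin{lem}
\label{lemtest}
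Consider a test for $R$, and let $W_0\geq1$ and $\eta\in(0,1/2]$. There is a polynomial $g$ of degree $O(\sqrt{W_0}\log(1/\eta))$ in the variables of the test such that, for every $F\subseteq[K]$, we have $g(F)\in[0,1]$ and
\begin{enumerate}
\item[(i)] $g(F)\leq\eta$ if $F\cap R\neq\emptyset$;
\item[(ii)] $g(F)\geq1-\eta$ if $F\cap R=\emptyset$ and $W(F)\leq W_0$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $P$ be the orthogonal projection of $\mathbb{R}\times\mathbb{R}^N\times\mathbb{R}^R$ onto the subspace
$$L=\big\{(t,\pmb{y},\pmb{w}):\ w_k+\pmb{\varphi}_k^T\pmb{y}=t/\sqrt{W_0}\ \text{ for all }k\in R\big\},$$
and put $\pmb{u}=P(1,\pmb{0},\pmb{0})$. Then $\|\pmb{u}\|\leq1$, and $\pmb{u}^T\pmb{v}=t$ for each $\pmb{v}=(t,\pmb{y},\pmb{w})\in L$. Let $D$ be the diagonal matrix with the entry $0$ at $t$, $h_{S_i}(F)$ at $y_i$, and $h_{\{k\}}(F)$ at $w_k$. The symmetric matrix $M=PDP$ has its eigenvalues in $[0,1]$, and its entries are linear in the variables of the test.

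Let $d=\lceil\sqrt{8W_0}\rceil$ and $q(\lambda)=(1-T_d(1-2\lambda))/(2d^2\lambda)$, where $T_d$ is the Chebyshev polynomial. Then $q$ is a polynomial of degree $d-1$ and $q(\sin^2\theta)=\sin^2(d\theta)/(d\sin\theta)^2$. Hence $q(0)=1$, and on $[0,1]$ we have $0\leq q(\lambda)\leq1$ and $\lambda q(\lambda)\leq d^{-2}$. Define
$$g_0=\pmb{u}^Tq(M)\pmb{u}\in[0,1].$$

Assume that $k\in F\cap R$. If $\varphi_{ki}\neq0$, then $k\in S_i$, so $h_{S_i}(F)=1$. By the Cauchy--Schwarz inequality, each $\pmb{v}=(t,\pmb{y},\pmb{w})\in L$ satisfies
$$(\pmb{u}^T\pmb{v})^2=W_0\big(w_k+\pmb{\varphi}_k^T\pmb{y}\big)^2\leq2W_0\|D\pmb{v}\|^2=2W_0\,\pmb{v}^TM\pmb{v}.$$
We apply this to $\pmb{v}=q(M)\pmb{u}\in L$. Since $\lambda q(\lambda)^2\leq d^{-2}q(\lambda)$, we get $g_0^2\leq2W_0d^{-2}g_0$, and thus $g_0\leq1/4$.

Assume now that $F\cap R=\emptyset$ and $W(F)\leq W_0$. Let $\pmb{y}$ attain the minimum in~(\ref{weight}). Put $w_k=1-\pmb{\varphi}_k^T\pmb{y}$ and $\pmb{v}=(1,\pmb{y}/\sqrt{W_0},\pmb{w}/\sqrt{W_0})$. Then $\pmb{v}\in L$, $D\pmb{v}=\pmb{0}$ and $\|\pmb{v}\|^2\leq2$. So $\pmb{v}$ lies in the kernel of $M$, which gives $g_0\geq(\pmb{u}^T\pmb{v})^2/\|\pmb{v}\|^2\geq1/2$.

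Finally, let $r=\lceil32\ln(1/\eta)\rceil$ and $g=\sum_{i\geq3r/8}\binom{r}{i}g_0^i(1-g_0)^{r-i}$. Properties (i) and (ii) follow from Hoeffding's inequality.
\end{proof}

Property (i) holds regardless of the weight. A small value of $g$, however, may be caused by a large weight and not by an intersection. To certify an intersection, we search for a scenario in it.

\begin{lem}
\label{lemsearch}
Consider a test for $R$, and let $W_0\geq1$ and $\delta\in(0,1/2]$. There is a random experiment, depending on $F$, with outcomes {\rm\textsc{hit}}, {\rm\textsc{miss}} and {\rm\textsc{undecided}}, such that
\begin{enumerate}
\item[(i)] the probability of each outcome is a polynomial of degree $O(\sqrt{W_0}\log^2(K/\delta))$ in the variables of the test;
\item[(ii)] if $F\cap R=\emptyset$, then {\rm\textsc{hit}} has probability $0$, and otherwise {\rm\textsc{miss}} has probability at most $\delta$;
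\item[(iii)] if $W(F)\leq W_0$, then with probability at least $1-\delta$ the outcome is {\rm\textsc{miss}} when $F\cap R=\emptyset$ and {\rm\textsc{hit}} when $F\cap R\neq\emptyset$.
\end{enumerate}
\end{lem}
\begin{proof}
If $R=\emptyset$, the outcome is \textsc{miss}. Otherwise let $\eta=\delta/(\lceil\log_2K\rceil+1)$. Restricting the test to a subset $R'\subseteq R$ does not increase its weight. Let $g_{R'}$ be the polynomial of Lemma~\ref{lemtest} for this restriction. To \emph{check} $R'$ means to toss a fresh coin that says ``clear'' with probability $g_{R'}(F)$.

We first check $R$ and output \textsc{miss} if it is clear. If not, we repeatedly split the current set into two nearly equal halves and check the first half. We continue with the second half if the first is clear, and with the first half otherwise. When a single scenario $k$ remains, we output \textsc{hit} if $h_{\{k\}}(F)=1$ and \textsc{undecided} otherwise. At most $\lceil\log_2K\rceil+1$ checks are made, which gives~(i). Claim (ii) follows from the final verification and Lemma~\ref{lemtest}(i). If $W(F)\leq W_0$, then each check errs with probability at most $\eta$, which gives~(iii).
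\end{proof}

\subsection{Proof of Theorem~\ref{thmbr}}

Set $\delta=\varepsilon/8$ and
$$n=\lceil K^{1/4}\rceil,\qquad s=\Big\lceil\frac{K}{n\delta}\Big\rceil,\qquad \ell=\Big\lceil\frac1\delta\Big\rceil,\qquad N=\lceil\sqrt K\rceil,$$
$$V=N+\frac{s\ln(K+1)}{2n}+\frac{2K}{N},\qquad W_0=\frac{V}{\delta^5}=O\big(\sqrt K\,\delta^{-6}\log K\big).$$
For $B\subseteq[K]$, let $J(B)$ be the smallest element of $B\cap F$, with $J(B)=\infty$ if $B\cap F=\emptyset$. We describe a random experiment which, for given $R\in\mathcal{R}$ and $F$, tries to decide whether $F$ meets $R$. Step~1 adapts an idea of Babai, Frankl and Simon~\cite{BFS86} to the first common element, which is also the object tracked in~\cite{BGK15}. Step~2 is a conditioning argument of the type used in correlation rounding~\cite{RT12}.

\medskip\noindent\emph{Step 1 (shrinking).} Draw $R_1,\dots,R_n$ independently and uniformly from $\mathcal{R}$, and put
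$$Z=\bigcup_{i\in[n]}(R_i)_{<J(R_i)}.$$
Note that $Z\cap F=\emptyset$. Let $\tilde R$ consist of the $s$ smallest elements of $R\setminus Z$, or of all of them if there are fewer.

\medskip\noindent\emph{Step 2 (conditioning).} Draw symbols $\xi_1,\dots,\xi_n$, independently given $\tilde R$. Each of them equals any particular element of $\tilde R$ with probability $1/s$, and equals $0$ with the remaining probability. Draw $t$ uniformly from $\{0,\dots,n-1\}$ and put $T=(\xi_1,\dots,\xi_t)$. Let $\nu_{Z,T}$ be the conditional distribution of $\tilde R$ given $T$ when $Z$ is fixed and $R$ is uniform in $\mathcal{R}$. It depends on $F$ only through $Z$. Let $\beta_k$ be the probability that a set drawn from $\nu_{Z,T}$ contains $k$. The actual set $\tilde R$ lies in the support of $\nu_{Z,T}$, so $\beta_k>0$ for all $k\in\tilde R$.

\medskip\noindent\emph{Step 3 (building a test).} Draw $B_1,\dots,B_\ell$ and $C_1,\dots,C_N$ independently from $\nu_{Z,T}$. Put
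$$j=\max_{i\in[\ell]}J(B_i),\qquad R^*=\tilde R_{<j},\qquad S_i=(C_i)_{<j},\quad i\in[N].$$
For $k<j$ with $\beta_k>0$, let $\pmb{\psi}_k\in\mathbb{R}^N$ have its $i$th entry equal to $1/(N\beta_k)$ if $k\in C_i$, and to $0$ otherwise. Let $\pmb{\varphi}_k=\pmb{\psi}_k$ if $\|\pmb{\psi}_k\|\leq1$, and $\pmb{\varphi}_k=\pmb{0}$ otherwise. The events $S_i$ and the vectors $\pmb{\varphi}_k$, $k\in R^*$, form a test for $R^*$.

\medskip\noindent\emph{Step 4 (deciding).} If $j\in R$, output \textsc{hit}. Otherwise run the experiment of Lemma~\ref{lemsearch} for $R^*$. Output \textsc{hit} if it gives \textsc{hit}. Output \textsc{miss} if it gives \textsc{miss} and $R^*=R\setminus Z$. In all other cases output \textsc{undecided}.

\medskip
A finite value of $j$ is an element of $F$. Also, $F$ meets $R\setminus Z$ whenever it meets $R$. Hence Lemma~\ref{lemsearch}(ii) implies that, for all $R$ and $F$ and all results of Steps 1--3,
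\begin{equation}
\label{sound}
\Pr(\textsc{hit})=0\ \text{ if }h_R(F)=0,\qquad\qquad \Pr(\textsc{miss})\leq\delta\ \text{ if }h_R(F)=1.
\end{equation}

\begin{lem}
\label{lemund}
Fix any $F\subseteq[K]$, and let $R$ be uniform in $\mathcal{R}$. Then the outcome is {\rm\textsc{undecided}} with probability at most $6\delta$.
\end{lem}
\begin{proof}
For a set $B$ drawn from $\nu_{Z,T}$ and $i\in[K]\cup\{\infty\}$, write
$$p_i=\Pr(J(B)\geq i),\qquad p_{i,k}=\Pr(J(B)\geq i\mid k\in B).$$
Sums over $k$ below are restricted to $\beta_k>0$. Since $j$ is the value of $J$ at a sampled set, $p_j>0$. We bound the probabilities of four bad events.

\smallskip\noindent\emph{(a) The event $|R_{<J(R)}\setminus Z|\geq s$.} The $n+1$ sets $R_{<J(R)}$ and $(R_i)_{<J(R_i)}$ are independent and identically distributed. By symmetry, a given scenario belongs to the first of them and to no other with probability at most $1/(n+1)$. So $\E|R_{<J(R)}\setminus Z|\leq K/n$, and by Markov's inequality the event has probability at most $\delta$.

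\smallskip\noindent\emph{(b) The event $J(\tilde R)>j$.} Given $Z$ and $T$, the sets $\tilde R,B_1,\dots,B_\ell,C_1,\dots,C_N$ are independent with the same distribution. By symmetry, the event has probability at most $1/(\ell+1)\leq\delta$.

\smallskip\noindent\emph{(c) The event $p_j<\delta^2$.} Fix $Z$ and $T$, and let $i_0$ be the smallest index with $p_{i_0}<\delta^2$. If there is no such index, the event cannot occur. Otherwise it requires $J(B_i)\geq i_0$ for some $i$, so its probability is at most $\ell\delta^2\leq2\delta$.

\smallskip\noindent\emph{(d) The event $p_j^2\,W(F)>V/\delta$,} where $W$ is the weight of the test from Step~3. We will show that
\begin{equation}
\label{meanw}
\E\big[p_j^2\,W(F)\big]\leq V,
\end{equation}
so that this event has probability at most $\delta$.

Fix $Z$. The variable $Y=J(\tilde R)$ takes at most $K+1$ values. By the chain rule for mutual information,
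$$\sum_{t=0}^{n-1}I(Y;\xi_{t+1}\mid\xi_1,\dots,\xi_t)\leq\ln(K+1).$$
Let $I_T$ be the mutual information between $Y$ and the next symbol $\xi_{t+1}$, given a particular value of $T$. Then $\E I_T\leq\ln(K+1)/n$. Given $T$, the next symbol equals $k$ with probability $\beta_k/s$. Observing it changes the distribution of $\tilde R$ into $\nu_{Z,T}$ conditioned on containing $k$, because all sets containing $k$ produce this symbol with the same probability. Pinsker's inequality, applied to the event $Y\geq i$, gives $I_T\geq\sum_k(\beta_k/s)\cdot2(p_{i,k}-p_i)^2$ for every $i$. Hence
\begin{equation}
\label{bias}
\Delta:=\max_i\sum_k\beta_k(p_{i,k}-p_i)^2\qquad\text{satisfies}\qquad\E\Delta\leq\frac{s\ln(K+1)}{2n}.
\end{equation}

Now fix also $T$ and $j$. Define $y_i=1/p_j$ if $J(C_i)\geq j$, and $y_i=0$ otherwise. The condition $J(C_i)\geq j$ means that $F\cap S_i=\emptyset$. So $\pmb{y}$ is feasible in~(\ref{weight}), and $\|\pmb{y}\|^2\leq N/p_j^2$. For $k<j$, the product $\pmb{\psi}_k^T\pmb{y}$ is a sum of $N$ independent terms. Each of them equals $1/(N\beta_kp_j)$ with probability $\beta_kp_{j,k}$, and $0$ otherwise. Thus $\pmb{\psi}_k^T\pmb{y}$ has mean $p_{j,k}/p_j$ and variance at most $1/(N\beta_kp_j^2)$. Moreover, $\E\|\pmb{\psi}_k\|^2=1/(N\beta_k)$, so $\pmb{\psi}_k$ is replaced by $\pmb{0}$ with probability at most $1/(N\beta_k)$. It follows that
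$$\E\big(1-\pmb{\varphi}_k^T\pmb{y}\big)^2\leq\E\big(1-\pmb{\psi}_k^T\pmb{y}\big)^2+\frac{1}{N\beta_k}\leq\frac{1}{p_j^2}\Big((p_{j,k}-p_j)^2+\frac{2}{N\beta_k}\Big).$$
A scenario $k<j$ belongs to $R^*$ with probability $\beta_k$, independently of $C_1,\dots,C_N$. Multiplying by $\beta_k$ and summing over $k$, we get
$$\E\big[p_j^2\,W(F)\mid Z,T,j\big]\leq N+\Delta+\frac{2K}{N}.$$
Together with~(\ref{bias}), this proves~(\ref{meanw}).

\smallskip
With probability at least $1-5\delta$, none of the events (a)--(d) occurs. Assume this. As (c) and (d) fail, $W(F)\leq W_0$. Suppose first that $F\cap R\neq\emptyset$. As (a) fails and $J(R)\notin Z$, the scenario $J(R)$ belongs to $\tilde R$. As (b) fails, $J(R)\leq j$. So either $j\in R$ or $F$ meets $R^*$. Suppose next that $F\cap R=\emptyset$. As (a) fails, $\tilde R=R\setminus Z$, and as (b) fails, $j=\infty$. So $R^*=R\setminus Z$. In both cases Lemma~\ref{lemsearch}(iii) shows that Step~4 is undecided with probability at most $\delta$.
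\end{proof}

It remains to fix the sampled sets, so that all $R\in\mathcal{R}$ use the same small family of queries. A \emph{table} $\omega$ specifies the sets $R_1,\dots,R_n$ and, for every pair $(Z,T)$ for which $\nu_{Z,T}$ is defined, the sets $B_1,\dots,B_\ell,C_1,\dots,C_N$. The experiment is unchanged if we first draw a table, with all entries independent and distributed as above, and then read the sets from it. The distribution of the table depends neither on $R$ nor on $F$. Let $a_{\omega,R}(F)$ and $b_{\omega,R}(F)$ be the probabilities of \textsc{hit} and \textsc{miss} for a fixed table.

Fix $\omega$. For any set $B$, the indicator of $J(B)=i$ equals $h_{B\cap[i]}-h_{B_{<i}}$ for finite $i$, and $1-h_B$ for $i=\infty$. We split $a_{\omega,R}$ and $b_{\omega,R}$ according to the values of $J(R_1),\dots,J(R_n)$, the sequence $T$, and the values of $J(B_1),\dots,J(B_\ell)$. These data, together with $\omega$ and $R$, determine the test. Each term is therefore a constant times a product of $n+\ell$ such indicators and of at most one polynomial from Lemma~\ref{lemsearch}. It is a polynomial of degree at most
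$$d=n+\ell+O\big(\sqrt{W_0}\log^2(K/\delta)\big)=O\big(K^{1/4}\delta^{-3}\log^{3}(K/\delta)\big)$$
in the functions $h_S$, $S\in\mathcal{S}_{Z,T}$. Here $\mathcal{S}_{Z,T}$ consists of the singletons and of the prefixes of the sets $R_i$, $B_i$, $C_i$ used for $(Z,T)$. This family does not depend on $R$, and it has at most $\sigma=(n+\ell+N+1)(K+1)$ members. At most $(K+1)^n$ sets $Z$ and at most $(K+1)^n$ sequences $T$ can occur. By Proposition~\ref{proplin}, all the functions $a_{\omega,R}$ and $b_{\omega,R}$, $R\in\mathcal{R}$, belong to $\lin(\mathcal{Q}_\omega)$ for one family $\mathcal{Q}_\omega$ with
$$|\mathcal{Q}_\omega|\leq(K+1)^{2n}(\sigma+1)^d=\exp\Big(O\big(K^{1/4}\delta^{-3}\log^4(K/\delta)\big)\Big).$$

Finally, as in~\cite{N91}, we keep only a few tables. Let $u_\omega(F)\in[0,1]$ be the average of $1-a_{\omega,R}(F)-b_{\omega,R}(F)$ over $R\in\mathcal{R}$. By Lemma~\ref{lemund}, $\E_\omega u_\omega(F)\leq6\delta$ for each $F$. Draw $\lceil K/\delta^2\rceil$ independent tables. By Hoeffding's inequality, the average of $u_\omega(F)$ over them exceeds $7\delta$ with probability at most $e^{-2K}<2^{-K}$. So there is a list of tables for which this average is at most $7\delta$ for all $F$. Let $\mathcal{Q}$ be the union of the families $\mathcal{Q}_\omega$ over this list, and let $a_R$ and $b_R$ be the averages of $a_{\omega,R}$ and $b_{\omega,R}$. Define
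$$g_R^-=a_R,\qquad g_R^+=1-b_R+\delta.$$
By~(\ref{sound}), $g_R^-\leq h_R\leq g_R^+$. The average of $g_R^+-g_R^-$ over $\mathcal{R}$ is at most $8\delta=\varepsilon$ at every $F$. This completes the proof of Theorem~\ref{thmbr}. \qed

\section{The elicitation procedure}
\label{secel}

We first obtain an additive approximation. For a probability distribution $\pi$ on the subsets of $[K]$, where the empty set is now allowed, let $\pi(h_S)$ denote the mean of $h_S$.

\begin{lem}
\label{lemadd}
For every $\varepsilon\in(0,1)$ there is a deterministic procedure that asks for at most~(\ref{bound}) values $\pi(h_S)$, in at most $K$ rounds, with the following guarantee. Every distribution $\pi'$ that agrees with all the answers satisfies $|\pi'(h_R)-\pi(h_R)|\leq\varepsilon$ for all $R\subseteq[K]$.
\end{lem}
\begin{proof}
We maintain a family $\mathcal{R}$ of unresolved events, initially all subsets of $[K]$. In each round we apply Theorem~\ref{thmbr} to $\mathcal{R}$ with accuracy $\varepsilon/2$, and we query the resulting family $\mathcal{Q}$. The answers determine the means of $g_R^-$ and $g_R^+$. For every consistent $\pi'$, including $\pi$, the value $\pi'(h_R)$ lies between these two means. We remove from $\mathcal{R}$ the events for which they differ by at most $\varepsilon$. The average difference is at most $\varepsilon/2$, so fewer than half of the events remain. After $K$ rounds $\mathcal{R}$ is empty.
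\end{proof}

The number of focal sets will be reduced by importance sampling, as in~\cite{BDF12}. The following lemma is proved in Appendix~\ref{app:b}.

\begin{lem}
\label{lemsparse}
Let $m$ be a mass function, $\delta\in(0,1/2]$ and $r=\lceil3K(K+3)/\delta^2\rceil$. Draw $r$ sets independently as follows: choose $k$ uniformly among the scenarios of positive plausibility, and draw $F$ from $m$ conditioned on $k\in F$. Give each drawn set $F$ a mass proportional to $\big(\sum_{k\in F}1/\Pl(\{k\})\big)^{-1}$. With probability at least $3/4$, the result is a $4\delta$-approximation of $m$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thmmain}]
Let $\delta=\varepsilon/24$, $U_k=\{k,\dots,K\}$ and $U_{K+1}=\emptyset$. In the first round we ask for $\Pl(\{k\})$ and $\Bel(U_k)$, $k\in[K]$. We then run the procedure of Lemma~\ref{lemadd} with accuracy $\delta$, in parallel, for the following $O(K\log K)$ distributions.
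\begin{itemize}
\item The distribution $\pi_r$ of the union of $r$ independent sets drawn from $m$. We take $r=1$ and all powers of two $r\geq1$ such that $1/(4K)<r\Pl(\{k\})\leq1/2$ for some $k$. Since $1-\pi_r(h_S)=(1-\Pl(S))^r$, each value costs one belief query.
\item The distribution $\pi^k$ of a set $F$ drawn from $m$ conditioned on $\min F=k$. We take all $k$ for which the probability $\mu_k=\Bel(U_k)-\Bel(U_{k+1})$ of this condition is positive. Since $\mu_k(1-\pi^k(h_S))=\Bel(U_k\setminus S)-\Bel(U_{k+1}\setminus S)$, each value costs two belief queries.
\end{itemize}
The numbers of queries and rounds are as claimed. Let $m'$ be any mass function that agrees with all the answers. It can be found by linear programming. The distributions derived from $m'$ in the same way agree with all the values used, so Lemma~\ref{lemadd} applies to them. Fix $A\subseteq[K]$.

We have $\Bel(A)=\sum_{k\in A}\mu_k\big(1-\pi^k(h_{[K]\setminus A})\big)$, and the numbers $\mu_k$ are the same for $m$ and $m'$. Hence
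$$|\Bel'(A)-\Bel(A)|\leq\delta\sum_{k\in A}\mu_k\leq\delta\Pl(A).$$

Write $p=\Pl(A)$ and $p'=\Pl'(A)$. If $p=0$, then all scenarios in $A$ have plausibility $0$, so $p'=0$. If $p>1/2$, then $\pi_1$ gives $|p'-p|\leq\delta\leq2\delta p$. Otherwise choose a power of two $r$ with $1/4<rp\leq1/2$. The largest plausibility of a scenario in $A$ lies in $[p/K,p]$, so $\pi_r$ is on our list. Thus $|(1-p')^r-(1-p)^r|\leq\delta$. Since $(1-p)^r\geq1/2$, both powers lie in $[1/4,1]$. On this interval the derivative of $u\mapsto u^{1/r}$ is at most $4/r$. Consequently, $|p'-p|\leq4\delta/r\leq16\delta p$.

We have shown that $m'$ is a $16\delta$-approximation of $m$. By Lemma~\ref{lemsparse}, the known mass function $m'$ has a $4\delta$-approximation $\hat m$ with $O(K^2/\varepsilon^2)$ focal sets. It can be found without further queries by trying all outcomes of the sampling. Then $\hat m$ approximates $m$ with accuracy $16\delta+4\delta(1+16\delta)\leq\varepsilon$.
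\end{proof}

Lemma~\ref{lemsparse} shows that elicitation is easy whenever focal sets can be sampled. There is a natural case in which belief queries allow this. The argument is a reverse sampling scheme of the kind used in~\cite{DW18}.

\begin{prop}
\label{propuniform}
If all focal sets of $m$ have the same size, then for every $\varepsilon\in(0,1)$ an $\varepsilon$-approximation of $m$ can be found, with probability at least $3/4$, from $O(K^4/\varepsilon^2)$ adaptive belief queries.
\end{prop}
\begin{proof}
Let $z$ be the common size, and fix $k$ with $\Pl(\{k\})>0$. For $B\ni k$, the number $b(B)=\Bel(B)-\Bel(B\setminus\{k\})$ is the total mass of the sets $F$ with $k\in F\subseteq B$. Therefore
$$\sum_{i\in B\setminus\{k\}}b(B\setminus\{i\})=(|B|-z)\,b(B).$$
Start with $B=[K]$. While this sum is positive, delete from $B$ one scenario $i\neq k$, chosen with probability proportional to $b(B\setminus\{i\})$. The probabilities telescope, so each of the $(K-z)!$ deletion orders that end in a focal set $F\ni k$ has probability $m(F)/(\Pl(\{k\})(K-z)!)$. We have thus drawn a set from $m$ conditioned on containing $k$, using $O(K^2)$ queries. Now apply Lemma~\ref{lemsparse} with $\delta=\varepsilon/4$.
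\end{proof}

\section{Conclusions}

In this paper, we studied how much of a belief function must be revealed before it can be used in robust optimization. For any fixed accuracy and any fixed positive pessimism-optimism degree, $\exp(\tilde O(K^{1/4}))$ adaptively chosen beliefs are enough, and they can be summarized by $O(K^2)$ focal sets. A questionnaire fixed in advance needs $\exp(\Omega(\sqrt K))$ beliefs. For a pure optimist, a deterministic procedure may need exponentially many even when it is adaptive.

The main open question is the exact adaptive complexity. We have proved no lower bound for adaptive procedures with $\alpha>0$, so the true number of queries may be far smaller than~(\ref{bound}). Our procedure also maintains an exponentially large family of events between the rounds. It would be useful to identify further classes of mass functions, besides that of Proposition~\ref{propuniform}, for which this can be avoided.

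\appendix

\section{Proof of Lemma~\ref{lemln}}\label{app:a}
\begin{proof}
We first show, following~\cite{NS94}, that no polynomial $q$ of degree at most $d$ satisfies $q(0)=0$ and $1/\rho\leq q(i)\leq1$ for all $i\in[r]$. Suppose that $q$ does, and let $c$ be the maximum of $|q'|$ on $[0,r]$. Then $c\geq1/\rho$, and the values of $q$ on $[0,r]$ lie in $[-c/2,1+c/2]$. The Markov brothers' inequality gives $c\leq d^2(1+c)/r$. Hence $d^2\geq rc/(1+c)\geq r/(\rho+1)$, a contradiction.

By Farkas' lemma, there are $\lambda_i,\lambda'_i\geq0$, $i\in[r]$, such that $\sum_i\lambda'_i<\frac1\rho\sum_i\lambda_i$ and $\sum_i\lambda_iq(i)=\sum_i\lambda'_iq(i)$ for all $q$ of degree at most $d$ with $q(0)=0$. Scale them so that $\sum_i\lambda_i=1$. Let $G$ be a uniformly random set of size $i$ with probability $\lambda_i$. Define $G'$ in the same way from the numbers $\lambda_i'$, and let it be empty with the remaining probability. A uniformly random set of size $i$ meets $S$ with probability $1-\binom{r-i}{|S|}/\binom{r}{|S|}$. This is a polynomial in $i$ of degree at most $|S|$ that vanishes at $0$, and the lemma follows.
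\end{proof}

\section{Proof of Lemma~\ref{lemsparse}}\label{app:b}
\begin{proof}
Let $K'\leq K$ be the number of scenarios of positive plausibility, and put $w(F)=\sum_{k\in F}1/\Pl(\{k\})$ for each focal set $F$. A single draw gives $F$ with probability $m(F)w(F)/K'$. Assign to each drawn set the weight $K'/(r\,w(F))$. The total weight of the drawn sets that meet $A$ has mean $\Pl(A)$. The total weight of those contained in $A$ has mean $\Bel(A)\leq\Pl(A)$.

If $\Pl(A)=0$, both totals vanish. Otherwise $w(F)\geq1/\Pl(A)$ for each focal set $F$ that meets $A$. So each total is a sum of independent terms in $[0,K\Pl(A)/r]$, and its variance is at most $K\Pl(A)^2/r$. By Bernstein's inequality, it deviates from its mean by more than $\delta\Pl(A)$ with probability at most $2\exp(-\delta^2r/(3K))\leq2e^{-K-3}$. Thus, with probability at least $3/4$, none of the $2^{K+1}$ totals does so. In this case the sum of all the weights lies in $[1-\delta,1+\delta]$, as we see by taking $A=[K]$. After normalization, each error is at most $2\delta\Pl(A)/(1-\delta)\leq4\delta\Pl(A)$.
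\end{proof}

\end{document}
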